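# How Many Complaints Does It Take to Find the Proxies? Upper and Lower Bounds for Pooled Auditors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Galhotra, Shanmugam, Sattigeri and Varshney use complaints to locate the proxies of an unobserved protected attribute. Their guarantee for bounded-degree graphs requires many proxies that no auditor reads. We ask how far this requirement can be relaxed when complaints are pooled from any number of auditors, each reading at most $r$ attributes. We consider $n$ binary attributes with bounded degree, conditional probabilities bounded away from zero, and no other hidden variable. An error is a missed proxy of strength $\varepsilon$, or a reported attribute that is neither a proxy nor a parent of one. A polynomial-time algorithm makes $O(r/\varepsilon)$ errors using $O(\varepsilon^{-2}\log n)$ complaints and training records. For $Cr\le k\le cr/\varepsilon$, the worst-case number of complaints needed to make at most $k$ errors is $(\Theta(r/(k\varepsilon^2)))^{2r+1}$, up to a factor $k\log(n/\varepsilon)$. For fixed $r$, the optimal order of $r$ errors therefore costs $\varepsilon^{-(4r+2)}$ complaints, up to a logarithm. This upper bound uses exhaustive search, and the lower bound applies when the marginalized group is too rare for the training set to expose it. With a second hidden variable, $\Omega(r/\varepsilon)$ errors are unavoidable even with unlimited data.

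**Keywords:** causal fairness; proxy attributes; selection bias; sample complexity

## 1. Introduction

A classifier can discriminate through proxies even when the protected attribute was never recorded. Galhotra et al. [1] observed that complaints help to find these proxies. All complaints come from one marginalized group, so dependences created by the protected attribute disappear among them. The difficulty is that auditors select which records to flag, and selection creates dependences of its own.

Theorem 1 of [1] handles selection by assuming that, in a graph of degree below $\alpha$, more than $\alpha^2$ proxies lie outside the set $\mathcal V_F$ of attributes that influence flagging. It also assumes exact conditional independence tests. The number of complaints is studied only experimentally, where a few dozen were enough.

**Example 1.** *A lender collects reports of unfair rejections from its loan officers. One officer looks at income, another at job tenure, and a third at savings. Each report rests on very little of the application, but every field matters to some officer. The reports enter one queue, which does not record what each officer looked at.*

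Here $\mathcal V_F$ contains every attribute, and the complaints may satisfy no conditional independence at all. For instance, let the attributes be independent uniform signs within the group, and let officer $i$ flag with probability $(2+x_i)/3$. The pooled complaints have density proportional to $2+\frac1n\sum_i x_i$. Under this density, every pair is dependent given every set of other attributes.

We show that the proxies can still be located approximately, and we bound the cost from both sides.

**Contributions.** The first three results concern binary attributes, bounded degree, conditional probabilities bounded away from zero, and a single hidden variable. Errors are counted as in Problem 1 below.

1. With no restriction on $\mathcal V_F$, $O(\varepsilon^{-2}\log n)$ complaints and training records give $O(r/\varepsilon)$ errors in polynomial time (Theorem 1).
2. For $Cr\le k\le r/\varepsilon^2$, an exhaustive search makes at most $k$ errors using $k\log(n/\varepsilon)\,(Cr/(k\varepsilon^2))^{2r+1}$ complaints (Theorem 2).
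3. For $Cr\le k\le cr/\varepsilon$, every procedure needs $(cr/(k\varepsilon^2))^{2r+1}$ complaints if the group is rare relative to the training set (Theorem 3 and Corollary 1). The hard instances satisfy the degree and counting hypotheses of Theorem 1 in [1].
4. If one more hidden variable is allowed, $\Omega(r/\varepsilon)$ errors remain even when both distributions are known exactly (Theorem 4).

Pooling thus changes the problem substantially. For fixed $r$, a single auditor permits $O(r)$ errors with about $\varepsilon^{-2}$ complaints. A pool raises this cost to about $\varepsilon^{-(4r+2)}$.

## 2. Problem Setup

We index the observed attributes by $\mathcal V=\{1,\dots,n\}$ and write $X\in\{-1,1\}^n$ for a record. Table 1 lists the main symbols.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $S,\ s,\ \pi$ | Protected attribute, marginalized value, and $\Pr(S=s)>0$ |
| $\mathcal V',\ \mathcal B$ | Proxies; proxies together with their observed parents |
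| $P,\ \mu,\ Q$ | Laws of $X$ in the population, the group $S=s$, and the complaints |
| $D,\ D'$ | Independent i.i.d. samples of size $N$ from $P$ and size $m$ from $Q$ |
| $h_i^\mu(x)$ | $\mathbb E_\mu[X_i\mid X_{-i}=x_{-i}]$ |
| $r$ | Number of attributes one auditor may read, $r\ge1$ |

**Causal graph.** The variables form a causal DAG in which $S$ is a root. The proxies are the children of $S$ in $\mathcal V$. Except in Section 4.3, $S$ is the only hidden variable.

For a positive law $\mu$, let $\Gamma_i^\mu$ be the set of coordinates on which $h_i^\mu$ depends. Then $j\in\Gamma_i^\mu$ exactly when some monomial in the multilinear expansion of $\log\mu$ contains both $i$ and $j$. These sets are therefore the neighborhoods of an undirected graph.

**Assumption 1.** *The group law $\mu$ belongs to the class $\mathcal M$ of positive laws with $|\Gamma_i^\mu|\le\Delta$ and $\mu(x_i\mid x_{-i})\ge b$ for all $i$ and $x$.*

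If all degrees are below $\alpha$ and all conditional probabilities given parents are at least $\beta$, this holds with $\Delta=\alpha^2$ and $b=\beta^\alpha$. The graph is unknown. Throughout, $0<\varepsilon\le1/2$, and $C,c$ denote positive constants that depend only on $\Delta$ and $b$.

**Pooled complaints.** As in [1], only members of the group $S=s$ are flagged. An auditor may recognize them from side information, such as a name. A member's record goes to a random auditor, who flags it with a probability depending on at most $r$ attributes. Attributes that influence the auditor through the classifier's output count as read.

**Definition 1.** *An $r$-pool is a nonzero sum of nonnegative functions, each depending on at most $r$ attributes.*

**Assumption 2.** *$Q(x)\propto f(x)\mu(x)$ for an unknown $r$-pool $f$.*

After scaling, every $r$-pool arises from such auditors. The definition also covers auditors who choose their $r$ attributes adaptively. We write $\mathcal V_F$ for the set of attributes read by at least one auditor.

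Call $\mu(\cdot\mid X_R=z)$, with $|R|\le r$, a *pinned law* of $\mu$.

**Lemma 1.** *The law $Q$ is a mixture of pinned laws of $\mu$ with $R\subseteq\mathcal V_F$. Under each pinned law, the following hold.*

1. *For $i\notin R$, the conditional mean of $X_i$ given $X_{-i}$ is $h_i^\mu(X)$.*
2. *If $A\cap R=\emptyset$, every value of $X_A$ has probability at least $b^{|A|}$, given the attributes outside $A$.*
3. *If $I$ contains no two neighbors, then given $X_{\mathcal V\setminus I}$, the variables $X_i$ with $i\in I\setminus R$ are independent with means $h_i^\mu(X)$.*

**Proof.** Expand each summand of $f$ as a nonnegative combination of indicators $1\{x_R=z\}$. This gives the mixture. Pinning does not change the conditional law of an unpinned coordinate given all others, which proves item 1. Item 2 follows by the chain rule, since each factor is an average of such conditional probabilities. Item 3 holds because no monomial of $\log\mu$ contains two members of $I$. □

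**Strength of a proxy.** For a function $h$ of $x_{-i}$, define

$$d_i(h)=\max_{A\subseteq\mathcal V\setminus\{i\},\ |A|\le\Delta,\ z}\ \big|\mathbb E_P[(X_i-h(X))\,1\{X_A=z\}]\big|.$$

The *strength* of attribute $i$ is $d_i(h_i^\mu)$. It measures how badly the group's prediction rule for $X_i$ fits the population. If there are no edges among observed attributes, it is at least $|\mathbb E_PX_i-\mathbb E_\mu X_i|$.

An attribute outside $\mathcal B$ has strength zero, because no factor of the causal factorization contains both it and $S$. Let $\mathcal V'_\varepsilon$ be the set of proxies of strength at least $\varepsilon$.

## 3. Problem Statement and Solution Approach

**Problem 1.** *Given $D$, $D'$ and the parameters $r,\varepsilon,\Delta,b$, return a set $T\subseteq\mathcal V$ with few errors, where*

$$\operatorname{err}(T)=|\mathcal V'_\varepsilon\setminus T|+|T\setminus\mathcal B|.$$

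Reporting a parent of a proxy is not penalized. Tests that condition on all other attributes, as in the proof of Theorem 1 of [1], also report such parents. For example, in $X_1\to X_2\leftarrow S\to X_3$, the attributes $X_1$ and $X_3$ are dependent given $X_2$ in the population, but not within the group.

Both of our algorithms estimate the functions $h_i^\mu$ from the complaints and then check them on the training data.

**Lemma 2.** *Let functions $\hat h_i$ of $x_{-i}$, with values in $[-1,1]$, be computed from $D'$. Suppose that $\|\hat h_i-h_i^\mu\|_\infty\le\varepsilon/4$ for all but $k$ attributes. Let $T$ contain the attributes for which the empirical version of $d_i(\hat h_i)$ on $D$ exceeds $\varepsilon/2$. If $N\ge C\varepsilon^{-2}\log(2n)$, then $\operatorname{err}(T)\le k$ with probability at least $0.95$.*

**Proof.** There are at most $n(2n+1)^\Delta$ triples $(i,A,z)$. By Hoeffding's inequality, with probability at least $0.95$ all the empirical means have error below $\varepsilon/4$. For each accurately estimated attribute, the empirical statistic is then at distance less than $\varepsilon/2$ from its strength. Such an attribute is reported if it lies in $\mathcal V'_\varepsilon$, and is not reported if it lies outside $\mathcal B$. □

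### 3.1. Simple Algorithm

Only a few attributes can be read in a sizable fraction of the complaints. Algorithm 1 exploits this through a neighborhood search. Put $\eta=\varepsilon b^{2\Delta}/128$, and write $\hat Q$ for the empirical law of $D'$.

**Algorithm 1** Local search.

1. For each $i$, find $A\subseteq\mathcal V\setminus\{i\}$ with $|A|\le\Delta$, and a function $h(x_A)\in[-1,1]$, such that:
   - $\hat Q(X_A=z)\ge b^\Delta/2$ for every $z$;
   - $|\mathbb E_{\hat Q}[(X_i-h)1\{X_{A'}=z\}]|\le4\eta$ for every $z$ and every $A'$ with $A\subseteq A'\subseteq\mathcal V\setminus\{i\}$ and $|A'|\le2\Delta$.
2. Set $\hat h_i=h$, or $\hat h_i=0$ if there is no solution.
3. Return the set $T$ of Lemma 2.

For each $A$, finding $h$ is a linear feasibility problem. The running time is therefore polynomial for fixed $\Delta$.

**Theorem 1.** *Under Assumptions 1 and 2, if $m,N\ge C\varepsilon^{-2}\log(2n)$, then with probability at least $0.9$, Algorithm 1 satisfies*

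$$\operatorname{err}(T)\le C\min\{|\mathcal V_F|,\ r/\varepsilon\}.$$

**Proof.** In the mixture of Lemma 1, let $w_j$ be the probability that $j\in R$. Then $\sum_jw_j\le r$. Write $\Gamma_i=\Gamma_i^\mu$, and call $i$ *good* if $\sum_{j\in\Gamma_i\cup\{i\}}w_j\le\eta$. At most $(\Delta+1)\min\{|\mathcal V_F|,r/\eta\}$ attributes are not good.

With probability at least $0.95$, $\hat Q$ and $Q$ differ by at most $\eta$ on every assignment to at most $2\Delta+1$ coordinates. Each residual mean in step 1 then has error at most $2\eta$. Assume this event, and fix a good $i$.

By Lemma 1, every residual mean of $h_i^\mu$ under $Q$ has absolute value at most $2w_i\le2\eta$. Also, $Q(X_{\Gamma_i}=z)\ge(1-\eta)b^\Delta$. Hence $(\Gamma_i,h_i^\mu)$ is a solution of step 1.

Now let $(A,h)$ be any solution, and take $A'=A\cup\Gamma_i$. The residual means of $h$ under $Q$ are at most $6\eta$ in absolute value. Subtracting those of $h_i^\mu$ gives

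$$|h(z)-h_i^\mu(z)|\;Q(X_{A'}=z)\le8\eta.$$

The pinned laws with $R\cap\Gamma_i=\emptyset$ have total weight at least $1-\eta$. Lemma 1 therefore gives

$$Q(X_{A'}=z)\ge b^\Delta\big(Q(X_{A\setminus\Gamma_i}=z_{A\setminus\Gamma_i})-\eta\big)\ge b^\Delta(b^\Delta/2-2\eta)\ge b^{2\Delta}/4.$$

Thus $\|h-h_i^\mu\|_\infty\le32\eta/b^{2\Delta}=\varepsilon/4$, and Lemma 2 applies. □

For a single auditor, $|\mathcal V_F|\le r$, so the algorithm makes $O(r)$ errors.

### 3.2. Majority Tests

To improve on $r/\varepsilon$ for a pool, we use the fact that no single complaint involves more than $r$ attributes. Among $2r+1$ disjoint blocks of attributes, a majority is always unread.

Fix an integer $k$ with $C_0r\le k\le r/\varepsilon^2$, where

$$\gamma=b^{2\Delta},\qquad C_0=16(1+4\Delta^2)/\gamma.$$

Define

$$\delta=\varepsilon/4,\qquad \ell=\lfloor k/(C_0r)\rfloor,\qquad L=\lceil15r\ell/\gamma\rceil,\qquad\sigma=\frac1{\delta\sqrt\ell}\ge1.$$

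For $\mu,\nu\in\mathcal M$, write $\Gamma_i=\Gamma_i^\mu\cup\Gamma_i^\nu$. A *witness* for the ordered pair $(\mu,\nu)$ consists of a set $I$ of $L$ attributes and an assignment $z_i$ to $\Gamma_i$ for each $i\in I$, subject to two conditions:

- The sets $\Gamma_i\cup\{i\}$, for $i\in I$, are pairwise disjoint.
- The numbers $p_i=h_i^\mu(z_i)$ and $q_i=h_i^\nu(z_i)$ satisfy $|p_i-q_i|>\delta$.

**Lemma 3.** *If $\|h_i^\mu-h_i^\nu\|_\infty>\delta$ for more than $k$ attributes, then $(\mu,\nu)$ has a witness.*

**Proof.** The union of the two graphs has degree at most $2\Delta$. A ball of radius two in it has at most $1+4\Delta^2$ vertices. Greedy selection therefore finds at least $k/(1+4\Delta^2)\ge16r\ell/\gamma\ge L$ of the given attributes at pairwise distance at least three. For each, choose an assignment at which the two functions differ by more than $\delta$. □

Each witness defines a statistic $\varphi$. Call $i\in I$ *active* at $x$ if $x_{\Gamma_i}=z_i$. If fewer than $(2r+1)\ell$ attributes are active, put $\varphi(x)=0$. Otherwise, split the first $(2r+1)\ell$ active attributes, in index order, into consecutive blocks $I_1,\dots,I_{2r+1}$ of size $\ell$. Then set

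$$U_j=\frac1\ell\sum_{i\in I_j}\frac{x_i-q_i}{p_i-q_i},\qquad
\varphi(x)=\sum_{\substack{J\subseteq\{1,\dots,2r+1\}\\|J|\ge r+1}}\ \prod_{j\in J}U_j\prod_{j\notin J}(1-U_j).$$

This is the multilinear extension of majority, evaluated at the block averages.

**Lemma 4.** *The statistic $\varphi$ has mean $0$ under every pinned law of $\nu$, and mean at least $1/2$ under every pinned law of $\mu$. Under both kinds of law, $\mathbb E\varphi^2\le(6\sigma)^{4r+2}$. The same statements hold for mixtures of pinned laws of $\nu$, and of $\mu$.*

**Proof.** Fix a pinned law with pinned set $R$, and condition on $X_{\mathcal V\setminus I}$. This determines the active attributes and the blocks. Suppose that there are enough active attributes. By Lemma 1, the variables $U_j$ are independent. At least $r+1$ blocks avoid $R$.

*Means.* Under $\nu$, each block avoiding $R$ has $\mathbb EU_j=0$. Every set $J$ in the sum contains such a block, so the conditional mean of $\varphi$ is zero.

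Under $\mu$, each block avoiding $R$ has $\mathbb EU_j=1$. The expression $1-\varphi$ is the same sum taken over $|J|\le r$. Each of its terms contains a factor $1-U_j$ of mean zero. The conditional mean of $\varphi$ is therefore one, and $\mathbb E\varphi$ is the probability of having enough active attributes.

At least $L-r$ of the disjoint sets $\Gamma_i$ avoid $R$. Reveal them one at a time. By Lemma 1, the number of active attributes stochastically dominates a binomial variable with parameters $L-r$ and $\gamma$. Its mean is at least $12r\ell\ge4(2r+1)\ell\ge12$. By Chebyshev's inequality, it is at least $(2r+1)\ell$ with probability at least $1/2$.

*Second moment.* Keep the conditioning, and let $a_j=|I_j\cap R|$. The pinned coordinates contribute at most $2a_j/(\ell\delta)\le2a_j\sigma$ in absolute value to $U_j$. The other coordinates contribute a variable with mean in $[0,1]$ and variance at most $\sigma^2$. The same holds for $1-U_j$, which is the average of $(p_i-x_i)/(p_i-q_i)$. Both variables thus have $L^2$ norm at most $2\sigma(1+a_j)$.

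The sum defining $\varphi$ has $4^r$ terms, and $\prod_j(1+a_j)\le2^r$. Independence and the triangle inequality give

$$\|\varphi\|_2\le4^r\,2^r\,(2\sigma)^{2r+1}\le(6\sigma)^{2r+1}.$$

All the conclusions are preserved by averaging over the conditioning and over pinned laws. □

### 3.3. Sample Complexity

To obtain finitely many statistics, round each $p_i$ and $q_i$ toward zero to a multiple of $\xi=(\delta/16)^{2r+2}$. Call the resulting statistic $\tilde\varphi$.

Rounding changes each ratio $(x_i-q_i)/(p_i-q_i)$ by at most $10\xi/\delta^2$. All factors $U_j$ and $1-U_j$ remain at most $4/\delta$ in absolute value. Hence

$$\|\tilde\varphi-\varphi\|_\infty\le4^r(2r+1)(4/\delta)^{2r}\,\frac{10\xi}{\delta^2}\le\frac1{20}.\tag{1}$$

A rounded statistic is specified by $L\le k$ tuples, each containing $i$, $\Gamma_i$, $z_i$ and two grid values. The family $\Phi$ of all rounded statistics therefore satisfies

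$$\log|\Phi|\le Ckr\log(n/\varepsilon).\tag{2}$$

**Algorithm 2** Search with majority tests.

1. Estimate $\mathbb E_Q\tilde\varphi$ for every $\tilde\varphi\in\Phi$ by a median of means on $D'$.
2. Accept $\nu\in\mathcal M$ if the estimate is at most $1/4$ for every rounded statistic arising from a witness of some pair $(\nu',\nu)$, with $\nu'\in\mathcal M$.
3. Choose an accepted $\nu$ and set $\hat h_i=h_i^\nu$. If there is none, set $\hat h_i=0$.
4. Return the set $T$ of Lemma 2.

**Theorem 2.** *Under Assumptions 1 and 2, let $C_0r\le k\le r/\varepsilon^2$. Suppose that $N\ge C\varepsilon^{-2}\log(2n)$ and*

$$m\ge k\log(n/\varepsilon)\left(\frac{Cr}{k\varepsilon^2}\right)^{2r+1}.$$

*Then Algorithm 2 has $\operatorname{err}(T)\le k$ with probability at least $0.9$.*

**Proof.** We use the standard median-of-means bound [2]: a mean is estimated within $1/10$, with failure probability $\zeta\le1/2$, from $O((1+v)\log(1/\zeta))$ samples if the variance is at most $v$.

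Take $v=4(6\sigma)^{4r+2}$ and $\zeta=1/(20|\Phi|)$. Since $\sigma^2\le32C_0r/(k\varepsilon^2)$, bound (2) shows that the stated $m$ suffices. The extra factor $r$ is absorbed into $C^{2r+1}$. With probability at least $0.95$, every member of $\Phi$ with variance at most $v$ under $Q$ is then estimated within $1/10$. By Lemma 4 and (1), this includes every statistic arising from a pair that has the true law $\mu$ in either position.

A statistic from a pair $(\nu',\mu)$ has estimate at most $1/20+1/10<1/4$. Thus $\mu$ is accepted.

Suppose that $\|h_i^\nu-h_i^\mu\|_\infty>\delta$ for more than $k$ attributes. Lemma 3 supplies a witness for $(\mu,\nu)$. Its statistic has estimate at least $1/2-1/20-1/10>1/4$, so $\nu$ is rejected. Every accepted law therefore satisfies the hypothesis of Lemma 2. □

Algorithm 2 bounds the number of samples. We do not claim that it runs in polynomial time.

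## 4. Lower Bounds

We construct two pools of auditors. One exaggerates a shift that the group does not have, and the other conceals a shift that it does have. Their complaints will be almost identical.

### 4.1. Auditors from Padé Approximants

Define

$$\psi(t)=\sum_{j=0}^r\frac{r!\,(2r-j)!}{(2r)!\,j!\,(r-j)!}\,t^j.$$

The ratio $\psi(t)/\psi(-t)$ is the diagonal Padé approximant of $e^t$. The facts below are classical in substance (see [3]). We prove the form that we need.

**Lemma 5.** *Every complex zero of $\psi$ has modulus at least $r+1$. For real $|t|\le r/3$, the function $\rho(t)=\log\big(e^t\psi(-t)/\psi(t)\big)$ satisfies*

$$|\rho(t)|\le\left(\frac{9|t|}{8r}\right)^{2r+1}.$$

**Proof.** Comparing coefficients shows that

$$t\psi''-(t+2r)\psi'+r\psi=0.\tag{3}$$

Since $\psi(0)=1$, all zeros are nonzero. Uniqueness for (3) then shows that they are simple.

Let $\zeta$ be a zero of smallest modulus. Combining (3) with the identity $\psi''(\zeta)/\psi'(\zeta)=2\sum_{\zeta'\ne\zeta}(\zeta-\zeta')^{-1}$ gives

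$$\zeta+2r=2\sum_{\zeta'\ne\zeta}\frac1{1-\zeta'/\zeta}.$$

Each summand has real part at most $1/2$, because $|\zeta'/\zeta|\ge1$. Hence $\operatorname{Re}\zeta\le-(r+1)$, which proves the first claim.

Substitution shows that $y(t)=e^t\psi(-t)$ also solves (3). By Abel's identity, $\psi y'-\psi'y$ is a constant multiple of $t^{2r}e^t$. Comparing leading coefficients gives

$$\rho'(t)=(-1)^r\left(\frac{r!}{(2r)!}\right)^2\frac{t^{2r}}{\psi(t)\psi(-t)}.$$

For $|t|\le r/3$, we have $\psi(t)\psi(-t)=\prod_\zeta|1-t^2/\zeta^2|\ge(8/9)^r$. Also, $r!/(2r)!\le r^{-r}$. Integrating from $\rho(0)=0$ proves the second claim. □

**Lemma 6.** *Let $r\le k\le r/(6\varepsilon)$. On $\{-1,1\}^k$, let $\mu_0$ be uniform, and let $\mu_1$ be the product law with all means equal to $\varepsilon$. There are $r$-pools $f_0,f_1$ such that the laws $Q_a\propto f_a\mu_a$ satisfy*

$$\chi^2(Q_1\|Q_0)\le\left(\frac{128\,k\varepsilon^2}{r}\right)^{2r+1}.$$

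**Proof.** Put $\theta=\operatorname{artanh}\varepsilon\le2\varepsilon$ and $\Lambda=\sum_ix_i$. Then $\mu_1\propto e^{\theta\Lambda}\mu_0$ and $|\theta\Lambda|\le\theta k\le r/3$. Define

$$f_0=\psi(\theta\Lambda),\qquad f_1=\psi(-\theta\Lambda).$$

*These functions are $r$-pools.* Factor $\psi(t)=\prod_\zeta(1-t/\zeta)$ into real linear and quadratic factors, and substitute $t=\pm\theta\Lambda$. A factor of degree $d\in\{1,2\}$ becomes $1+\sum_uc_u\chi_u$, where each $\chi_u$ is a product of at most $d$ coordinates. By Lemma 5, $\theta k/|\zeta|\le1/3$, so $\sum_u|c_u|\le2/3+1/9<1$. The identity

$$1+\sum_uc_u\chi_u=\Big(1-\sum_u|c_u|\Big)+\sum_u\big(|c_u|+c_u\chi_u\big)$$

shows that this factor is a positive $d$-pool. Multiplying out all the factors shows that $f_0$ and $f_1$ are positive $r$-pools.

*The laws are close.* With $\rho=\rho(\theta\Lambda)$, we have $Q_1\propto e^\rho Q_0$. Lemma 5 gives $|\rho|\le1/2$, and therefore

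$$\chi^2(Q_1\|Q_0)=\frac{\operatorname{Var}_{Q_0}(e^\rho)}{(\mathbb E_{Q_0}e^\rho)^2}\le e\,\mathbb E_{Q_0}(e^\rho-1)^2\le8\,\mathbb E_{Q_0}\rho^2.$$

By Lemma 1, $Q_0$ is a mixture of pinned uniform laws. Under each of them, $\Lambda$ is a sum of at most $r$ fixed signs and at most $k$ independent uniform signs. Khintchine's inequality, $\|\sum_{i\le k}X_i\|_p\le\sqrt{pk}$ for $p\ge2$, gives

$$\|\Lambda\|_{4r+2}\le r+\sqrt{6rk}\le3.5\sqrt{rk}.$$

By Lemma 5,

$$\mathbb E_{Q_0}\rho^2\le\left(\frac{9\theta}{8r}\cdot3.5\sqrt{rk}\right)^{4r+2}\le\left(\frac{64k\varepsilon^2}{r}\right)^{2r+1}.$$

The claim follows because $8\le2^{2r+1}$. □

### 4.2. Number of Complaints

**Theorem 3.** *Let $r\le k\le r/(6\varepsilon)$, $n\ge k+10$, $b\le1/4$ and $0<\pi\le1/2$. Put $\lambda=(k+10)\varepsilon^2$, and suppose that*

$$N\pi^2\lambda^2e^\lambda\le\frac1{200},\qquad m\le\left(\frac{r}{512\,k\varepsilon^2}\right)^{2r+1}.$$

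*There are two models satisfying Assumptions 1 and 2 such that every procedure, randomized or not, has $\operatorname{err}(T)\ge k/2$ with probability at least $3/8$ in one of them. If $k=r$, the restriction on $m$ is unnecessary.*

*In both models, $S$ is binary with $\Pr(S=s)=\pi$, there are no edges among observed attributes, $P$ is faithful, and ten proxies lie outside $\mathcal V_F$.*

**Proof.** Choose disjoint sets $K$ and $W$ of sizes $k$ and $10$. The proxies are $W$ in model 0, and $K\cup W$ in model 1. Given $S$, all attributes are independent. A proxy has mean $\varepsilon$ if $S=s$, and mean $-\varepsilon\pi/(1-\pi)$ otherwise. All other attributes are uniform.

Every proxy has population mean zero, so its strength is at least $\varepsilon$. Two proxies have positive covariance given any other attributes, because the posterior of $S$ is nondegenerate. Every non-proxy is independent of everything else. Hence $P$ is faithful.

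*Training data.* In either model, consider the density of $P$ relative to the uniform law. Its nonconstant monomials involve only proxies, and a monomial of degree $j$ has coefficient

$$\pi\varepsilon^j+(1-\pi)\left(\frac{-\varepsilon\pi}{1-\pi}\right)^j.$$

This is zero for $j=1$, and at most $2\pi\varepsilon^j$ in absolute value for $j\ge2$. By Parseval's identity, the $\chi^2$ divergence from uniform is at most

$$4\pi^2\sum_{j\ge2}\frac{\lambda^j}{j!}\le2\pi^2\lambda^2e^\lambda.$$

We use $\mathrm{KL}\le\chi^2$, additivity of KL divergence, and Pinsker's inequality. They show that each law of $D$ is within total variation $\sqrt{1/200}$ of uniform. The two laws of $D$ are therefore within $1/7$ of each other.

*Complaints.* In model $a$, apply the pool $f_a$ of Lemma 6 to $K$. The remaining coordinates are independent of $X_K$ among the complaints and have the same law in both models. The KL divergence between the laws of $D'$ is at most $4^{-(2r+1)}\le1/64$. Their total variation distance is thus below $0.09$.

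If $k=r$, instead take $f_0\propto1$ and $f_1\propto e^{-\theta\Lambda}$. These are $r$-pools, and the complaint laws coincide.

*Conclusion.* The laws of $(D,D')$ are within total variation $1/4$. The output makes at least $|T\cap K|$ errors in model 0, and at least $|K\setminus T|$ errors in model 1. Consider the event $|T\cap K|\ge k/2$. Its probability in model 0 and the probability of its complement in model 1 sum to at least $3/4$. □

Each attribute in these models is adjacent to at most $S$ and the flag. The models therefore meet the degree and counting hypotheses of Theorem 1 in [1] with $\alpha=3$. There is no conflict, since that theorem counts exact tests, whereas we count samples.

The restriction on $N$ matters, because a large enough training set reveals these proxies through their correlations. When $k\varepsilon^2\le1$, the theorem allows $N$ of order $1/(\pi^2k^2\varepsilon^4)$.

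To combine the bounds, fix any finite $N\ge C\varepsilon^{-2}\log(2n)$. Let $m^*(k)$ be the fewest complaints with which some procedure makes at most $k$ errors, with probability at least $0.9$, in every model of Section 2. The group may be arbitrarily rare.

**Corollary 1.** *Let $b\le1/4$, $\varepsilon\le1/6$ and $n\ge r/\varepsilon+10$.*

1. *If $k<r/2$, then $m^*(k)=\infty$.*
2. *If $C_0r\le k\le r/(18\varepsilon)$, then*
$$\left(\frac{cr}{k\varepsilon^2}\right)^{2r+1}\le m^*(k)\le k\log(n/\varepsilon)\left(\frac{Cr}{k\varepsilon^2}\right)^{2r+1}.$$
3. *If $k\ge Cr/\varepsilon$, then $m^*(k)\le C\varepsilon^{-2}\log n$.*

**Proof.** For the lower bounds, choose $\pi$ small enough and apply Theorem 3 with $|K|=r$ and $|K|=3k$, respectively. The upper bounds are Theorems 2 and 1. □

For fixed $r$ and $k=\lceil C_0r\rceil$, the bounds determine $m^*$ as $\varepsilon^{-(4r+2)}$ up to a factor $O(\log(n/\varepsilon))$. They also show an abrupt change near $k=r/\varepsilon$. Reducing the error count of Algorithm 1 by a sufficiently large constant factor raises the cost from $O(\varepsilon^{-2}\log n)$ to at least $(c/\varepsilon)^{2r+1}$.

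### 4.3. Additional Unobserved Attributes

Galhotra et al. [1] remark that their analysis extends to further unobserved attributes. For pooled complaints, the improvement in Theorem 2 has no such extension.

**Theorem 4.** *Allow one further hidden root $H$, and let $r+1\le n\le r/(2\varepsilon)$. There are two models with binary $S$, $\pi=2^{-r-1}$, no edges among observed attributes, and complaints selected by $r$-pools, such that:*

1. *They have the same $P$ and the same $Q$, and both laws are faithful on $\mathcal V$.*
2. *The first has no proxies, while in the second all $n$ attributes are proxies of strength at least $\varepsilon$.*

*Even with $P$ and $Q$ known, every procedure therefore makes at least $n/2$ errors with probability at least $1/2$ in one of the models.*

**Proof.** Let $\mu_0$ be uniform. Write $e_r$ for the elementary symmetric polynomial of degree $r$, and define

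$$f(x)=\binom nr^{-1}e_r(1+x_1/2,\dots,1+x_n/2),\qquad M=f\mu_0.$$

Then $f$ is an $r$-pool with $f\ge2^{-r}$. Moreover, $M$ is a probability law with all means equal to $r/(2n)\ge\varepsilon$.

In the first model, draw $H\sim M$ independently of $S$ and set $X_i=H_i$. Flag group members at a constant rate.

In the second, draw $H\sim(M-\pi\mu_0)/(1-\pi)$ independently of $S$. Set $X_i=H_i$ if $S\ne s$, and let the $X_i$ be independent uniform signs if $S=s$. Flag with probability proportional to $f$.

Both models have $P=Q=M$. In the second, $h_i^\mu=0$, so each attribute has strength at least $r/(2n)$.

In both graphs, $H$ confounds every pair. For faithfulness we must therefore show that $M$ has no conditional independences. Condition on some attributes other than $i,j$, and average out the rest. The joint weights of $(X_i,X_j)$ are proportional to

$$E_r+(u+v)E_{r-1}+uvE_{r-2},\qquad u,v\in\{1/2,\,3/2\}.$$

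Here the $E_d$ are elementary symmetric polynomials of $n-2$ positive numbers, with $E_{-1}=0$. The determinant of this $2\times2$ table is $E_rE_{r-2}-E_{r-1}^2$. Since $r-1\le n-2$, it is negative by Newton's inequalities. Thus $X_i$ and $X_j$ are dependent.

Finally, $T$ has the same law in both models, and its two error counts are $|T|$ and $n-|T|$. □

## 5. Related Work

The framework of complaints from a single marginalized group is due to [1]. We know of no earlier finite-sample bounds for it. Kallus et al. [4] study a different source of indirect knowledge, an auxiliary dataset that records the protected class. Results on mixtures of product distributions, such as [5], recover hidden classes from the training law alone, at a sample cost that grows as the smallest class becomes rarer. Our upper bounds do not depend on $\pi$.

The closest statistical work concerns selected or corrupted samples. Fotakis et al. [6] learn truncated Boolean product distributions with oracle access to the truncation set. De et al. [7] detect truncation by a low-degree polynomial threshold function when the underlying product law is known. In our problem, both the law and the selection rule are unknown.

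Liu et al. [8] study an adversary who changes individual coordinates after seeing the data. For unstructured Gaussians, they obtain an estimation error proportional to the average number of changed coordinates. Theorem 1 uses a similar counting argument, together with neighborhood search in the style of [9]. Theorems 2 and 3 show that, for selection by a pool, the bound given by counting can be beaten, and they quantify the cost.

Several ingredients come from other areas. Pools are called conical juntas in complexity theory [10], and the link between post-selection and rational approximation appears in [11]. Majority conditions [12] and products of centered variables [13] are used to cope with unknown invalid instruments. Lemma 4 applies related ideas to a set of coordinates that changes from sample to sample. Slow rates caused by cancellation of low-order terms are familiar from singular likelihoods [14] and finite mixtures [15]. The additional point in Lemma 6 is that the cancellation can be carried out by auditors who each read only $r$ attributes.

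## 6. Conclusions

For binary attributes satisfying Assumption 1, with no other hidden variable, proxies can be located approximately even when every attribute is read by some auditor. Few complaints suffice for $O(r/\varepsilon)$ errors. For a rare group, substantially fewer errors require a number of complaints whose exponent grows with $r$. With a second hidden variable, no amount of data removes the $r/\varepsilon$ barrier.

Two questions remain open. The bounds in Corollary 1 differ by a factor $k\log(n/\varepsilon)$, in addition to the constant in the base. We also do not know whether a polynomial-time algorithm attains the guarantee of Theorem 2.
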